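# A critical dimension for localised Bregman divergence regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parametric regression fit can be localised by weighting its divergence with a kernel of large bandwidth $h$. The gain in risk has a known nonnegative term of order $h^{-2}$, but this term can vanish although the model is misspecified. We call a smooth radial kernel *safe* if, under every misspecification, the large-sample gain is positive for all sufficiently large $h$. We work with compactly supported designs, smooth losses and a nondegenerate best fit. The Gaussian kernel is shown to be safe if and only if the number $d$ of covariates is at most two. No other kernel is safe among those given near the origin by an entire function of $\|z\|^2$, provided that either this function has exponential type and $d\ge2$, or it has finite order and defines a positive definite kernel. For $d\ge5$, the kernel $(1+\|z\|^2)^{-\alpha}$ is safe if and only if $(\alpha-2)(d-4)\le12$. A simple recentring of the estimator makes the Gaussian kernel safe in every dimension.

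**MSC2020 subject classifications:** Primary 62J02, 62G08; secondary 62E20.

**Keywords and phrases:** Bregman divergence, critical dimension, kernel, large bandwidth, localisation, misspecification.

## 1. Introduction

This paper asks whether a little localisation always improves a misspecified regression model. The answer depends on the kernel and on the number of covariates.

Local likelihood regression goes back to [13]. Its behaviour for large bandwidths, where it stays close to the parametric fit, was studied in [4] for densities and in [5] for regression. Extensions to Bregman divergences appear in [6] and [10]. The closest work to ours is that of Naito and Penev [9], whose setting we adopt. Their Theorem 5 gives the difference between the risks of the global and local estimators the leading term

$$\frac{2\kappa_2}{h^2}\sum_{j=1}^d\eta_j^T\Psi^{-1}\eta_j\ \ge 0. \tag{1.1}$$

Their Theorem 7 is a corresponding lower bound for robust losses. Here $\Psi$ is the Hessian of the expected loss, and the $\eta_j$ collect the second moments of a residual function. The kernel enters only through a scale constant $\kappa_2$.

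Expression (1.1) does not decide the comparison when all $\eta_j$ vanish. In least squares this happens for every odd regression function on a centrally symmetric design. In particular, it happens in the normal regression example of [9], where a line is fitted to $\sin x$ on $[-3,3]$. We show that the gain there has order $h^{-4}$, and that its sign depends on the kernel.

We attach an order $k\ge1$ to each misspecification and compute the coefficient of $h^{-2k}$ in the risk difference; (1.1) is the case $k=1$. We then study the signs of all these coefficients together. For the Gaussian kernel they are all positive exactly when $d\le2$. Within two large classes of entire kernels, no other kernel has this property. The failures occur for every design covered by our assumptions, arbitrarily close to a correct model. Outside these classes there are kernels that work in all dimensions.

The Taylor coefficients of a widening kernel also govern the flat limit of kernel interpolation [3] and of Gaussian process regression [1]. In boosting, the stability of the Nadaraya–Watson smoother is tied to positive definiteness of the kernel [2]. That property is not sufficient here. We are not aware of an earlier dimension threshold, or characterisation of the Gaussian kernel, for the present problem.

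Section 2 introduces the estimators and Section 3 expands the risk. Section 4 contains the results on the choice of kernel. Examples follow in Section 5, a discussion in Section 6, and all proofs in Section 7.

## 2. Setup and estimators

### 2.1. Setup

Let $(Y_i,X_i)$, $i=1,\dots,n$, be a sample from a distribution $F$ on $\mathbb R\times\mathbb R^d$, with empirical distribution $F_n$. The regression function $\mu(x)=E[Y|X=x]$ is modelled by $\mu_\theta(x)=G^{-1}(\theta^T\tilde x)$. Here $\tilde x=(1,x^T)^T$, and $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^{d+1}$.

The loss is $\rho(y,x,\theta)=\varphi(y,\theta^T\tilde x)$. For a strictly convex $U$ with derivative $u$ and conjugate $U^*$, the two choices in [9] are

$$\varphi(y,\xi)=U^*(u(G^{-1}(\xi)))-y\,u(G^{-1}(\xi))\quad\text{and}\quad\varphi(y,\xi)=U(y-G^{-1}(\xi)). \tag{2.1}$$

The first corresponds to the functional Bregman divergence and the second to its robust version. We write $\dot\varphi=\partial\varphi/\partial\xi$.

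### 2.2. Global and local estimators

Let $\theta_*$ and $\theta_*(t)$ minimise, respectively,

$$L(\theta)=\int\rho(y,x,\theta)\,dF(y,x)\quad\text{and}\quad\int K\Big(\frac{x-t}{h}\Big)\rho(y,x,\theta)\,dF(y,x).$$

The estimators $\hat\theta$ and $\hat\theta(t)$ are measurable minimisers of the same criteria under $F_n$. The risk difference of [9] and its population version are

$$\mathfrak R=E\int\{\rho(y,x,\hat\theta)-\rho(y,x,\hat\theta(x))\}\,dF,\qquad
\mathfrak D(h)=\int\{\rho(y,x,\theta_*)-\rho(y,x,\theta_*(x))\}\,dF.$$

Positive values favour localisation.

We also fix a point $t_0$ in the support of $X$ and define the *recentred estimator*

$$\hat\theta^\circ(t)=\hat\theta+\hat\theta(t)-\hat\theta(t_0),$$

projected onto $\Theta$ if necessary. Its risk differences are denoted by $\mathfrak R^\circ$ and $\mathfrak D^\circ(h)$.

## 3. Asymptotic theory

### 3.1. Assumptions

**(B0)** Near the origin, $K(z)=M(-\|z\|^2)$, where $M$ is infinitely differentiable, $M(0)=1$ and $M'(0)>0$.

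**(B1)** $X$ has a density $q$ with compact support $\mathbb D$, and $E[Y^4]<\infty$.

**(B2)** On an open interval containing $\{\theta^T\tilde x:\theta\in\Theta,\ x\in\mathbb D\}$, the function $\varphi(y,\cdot)$ is infinitely differentiable. There, it and each of its derivatives are bounded by constant multiples of $1+|y|$.

**(B3)** The minimiser $\theta_*$ is unique and interior to $\Theta$, and $\Psi=\nabla^2L(\theta_*)$ is positive definite.

The next condition is needed only to construct counterexamples.

**(B4)** There are $y_-,y_+$ with $\dot\varphi(y_-,\theta_*^T\tilde x)<0<\dot\varphi(y_+,\theta_*^T\tilde x)$ for all $x\in\mathbb D$.

**Remark 1.**

(a) Put $a_i=M^{(i)}(0)$. In the notation of [9], $\kappa_2=a_1$ and $\kappa_4=a_2/2$. For large $h$, only the values of $K$ near the origin matter. Accordingly, we call $K$ *Gaussian* if $M(b)=e^{a_1b}$.

(b) Suppose $G^{-1}$ is smooth. Then (B2) holds for the first loss in (2.1) when $U$ is smooth, and for the second when $U$ is the pseudo-Huber function used in [9].

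(c) Both losses satisfy (B4) when $u'>0$ and $(G^{-1})'\neq0$. It suffices to take one value below and one above the range of $\mu_{\theta_*}$.

### 3.2. The order of a misspecification

Define the residual function

$$r(x)=E[\dot\varphi(Y,\theta_*^T\tilde x)\mid X=x].$$

We call $F$ *correctly specified* if $r(X)=0$ almost surely, and *misspecified* otherwise. For the Bregman loss, $r=(\mu_{\theta_*}-\mu)\,u'(\mu_{\theta_*})/G'(\mu_{\theta_*})$, so the terms have their usual meaning.

The moments of $rq$ of degree at most one vanish because $\nabla L(\theta_*)=0$. Under misspecification some moment is nonzero, by the Weierstrass theorem. Let $k+1$ be the least degree of such a moment. We call $k\ge1$ the *order* of $F$ and put

$$R(z)=\frac1{(k+1)!}\int(z^Tx)^{k+1}r(x)q(x)\,dx .$$

This is a nonzero homogeneous polynomial.

On real polynomials we use the Fischer inner product $\langle P,Q\rangle=(P(\partial)Q)(0)$; see [12, Chapter IV]. Let $B$ be the lower right $d\times d$ block of $\Psi^{-1}$ and let $\Delta$ be the Laplacian. Write $[b^i]$ for the $i$th Taylor coefficient at zero, and put

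$$|S|_B^2=\sum_{l,m=1}^dB_{lm}\langle\partial_lS,\partial_mS\rangle,\qquad c_{k,i}=[b^i]\,\frac{M^{(k-i)}(b)}{M(b)}.$$

Finally, define

$$C^\circ(R,B)=\sum_{0\le i\le k/2}\frac{2^{k-2i}}{i!}\,c_{k,i}\,|\Delta^iR|_B^2, \tag{3.1}$$

$$C(R,B)=\begin{cases}C^\circ(R,B),&k\text{ odd},\\[2pt] C^\circ(R,B)-\tfrac12(a_j/j!)^2\,|\Delta^jR|_B^2,&k=2j.\end{cases} \tag{3.2}$$

### 3.3. Asymptotics for the risk

**Theorem 1.** *Assume (B0)–(B3), and let $F$ be misspecified of order $k$. As $h\to\infty$,*

$$\mathfrak D(h)=C(R,B)h^{-2k}+O(h^{-2k-2}),\qquad \mathfrak D^\circ(h)=C^\circ(R,B)h^{-2k}+O(h^{-2k-2}).$$

*Moreover, $\mathfrak R-\mathfrak D(h)$ and $\mathfrak R^\circ-\mathfrak D^\circ(h)$ are $O(n^{-1}h^{-2}+n^{-2})$, uniformly over all sufficiently large $h$. Hence the same expansions hold for $\mathfrak R$ and $\mathfrak R^\circ$ when $h\to\infty$ and $h^{2k}=O(n)$.*

**Remark 2.** For $k=1$ we recover (1.1). For $k=2$, the condition $h^{2k}=O(n)$ is exactly the bandwidth condition (A1) of [9], and

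$$C(R,B)=8\kappa_4|R|_B^2+\big(2\kappa_4-\tfrac32\kappa_2^2\big)|\Delta R|_B^2 . \tag{3.3}$$

The subtracted term in (3.2) has a simple origin. For even $k$, localisation shifts the parameter by an amount of order $h^{-k}$ that does not depend on $t$. Since $\theta_*$ is the best constant parameter, this shift is pure loss. Recentring removes it.

## 4. Choosing a kernel to guarantee improvement

We call $K$ *safe in dimension $d$* if, for every loss and every misspecified $F$ satisfying (B1)–(B3), $\mathfrak D(h)>0$ for all sufficiently large $h$. The threshold for $h$ may depend on the loss and on $F$.

### 4.1. Entire kernels

Consider the following two conditions.

**(E1)** $d\ge2$, and $M$ is an entire function of exponential type.

**(E2)** $M$ is an entire function of finite order, and $x\mapsto M(-x^2)$ is positive definite on $\mathbb R$.

For $d\ge2$, (E1) covers the Epanechnikov, biweight, triweight and cosine kernels, and radial polynomial multiples of the Gaussian kernel. In every dimension, (E2) covers the cosine kernel and finite scale mixtures of Gaussian kernels.

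**Theorem 2.** *Let $K$ satisfy (B0) and one of (E1), (E2). Then $K$ is safe in dimension $d$ if and only if it is Gaussian and $d\le2$. More precisely:*

*(i) If $K$ is Gaussian and $d\le2$, then $C(R,B)\ge\frac12(2\kappa_2)^k|R|_B^2>0$ for every misspecified $F$ satisfying (B1)–(B3).*

*(ii) In all other cases, take any loss and any correctly specified $F_0$ satisfying (B1)–(B4). Then there are misspecified $F$ satisfying (B1)–(B3) with $C(R,B)<0$. They can be chosen with the same design density as $F_0$ and arbitrarily close to it in total variation.*

Thus the failure cannot be repaired by choosing $U$ and $G$ differently within these assumptions. For the Gaussian kernel it can be repaired by recentring.

**Theorem 3.** *If $K$ is Gaussian, then in every dimension $C^\circ(R,B)=(2\kappa_2)^k|R|_B^2>0$ for every misspecified $F$ satisfying (B1)–(B3). If $K$ satisfies (B0) and one of (E1), (E2) but is not Gaussian, the conclusion of Theorem 2(ii) holds with $C^\circ$ in place of $C$.*

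### 4.2. Kernels with a higher critical dimension

We return to the original local estimator. Let $(a)_p=a(a+1)\cdots(a+p-1)$.

**Theorem 4.** *Assume (B0), and suppose that all Taylor coefficients of $\log M$ are nonnegative. Then $K$ is safe in dimension $d$ if and only if*

$$\omega_j(d):=\Big(\frac{j!}{a_j}\Big)^2\sum_{p=0}^j\frac{c_{2j,j-p}}{(j-p)!\,p!\,(d/2)_p}\ \ge\ \frac12\qquad\text{for all }j\ge1. \tag{4.1}$$

*In that case $C(R,B)$ is always positive. There is $d_*\in\{2,3,\dots,\infty\}$ such that (4.1) holds exactly when $d\le d_*$.*

The Gaussian kernel therefore has the smallest critical dimension possible in this class. The rational quadratic kernels show that the largest is also attained.

**Theorem 5.** *Let $K(z)=(1+\|z\|^2)^{-\alpha}$ near the origin, with $\alpha>0$. For $d\ge5$, $K$ is safe if and only if*

$$(\alpha-2)(d-4)\le12.$$

*It is safe in every dimension if and only if $\alpha\le2$.*

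## 5. Examples

### 5.1. The normal regression example

As in [9, Section 5.2.1], take $U(t)=t^2/2$, the identity link, $X$ uniform on $[-3,3]$ and $\mu(x)=\sin x$. The residual is odd, so (1.1) vanishes. Its third moment is

$$m_3=-\tfrac15(26\sin3+12\cos3)\approx1.642 .$$

Hence $k=2$, $R=m_3z^3/6$ and $B=1/3$, and (3.3) gives

$$C=m_3^2\big(2\kappa_4-\tfrac12\kappa_2^2\big).$$

For $K(z)=e^{-z^2/2}$ we obtain $C=m_3^2/8\approx0.337$. At $h=3$, the leading term of the gain in mean integrated squared error is $2C/h^4\approx0.0083$. As a rough comparison, Table 2 of [9] shows a gain of $0.0074$ for uncontaminated data and the nearly quadratic pseudo-Huber loss with $\delta=12$.

A kernel equal to $\cos z$ near the origin has the same $\kappa_2$ and also satisfies (A0) of [9]. It gives $C=-m_3^2/24$. With this kernel the local estimator is eventually worse than the global one along every bandwidth sequence allowed by their (A1).

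### 5.2. The Gaussian kernel with several covariates

Take least squares, $X$ uniform on the unit ball and $\mu(x)=x_1\|x\|^2$. Then $k=2$, $B$ is a multiple of the identity and $R$ is a multiple of $z_1\|z\|^2$. By (3.3), $C$ is a positive multiple of $10-d$. Gaussian localisation is therefore harmful at order $h^{-4}$ when $d\ge11$.

For the Gaussian kernel, $\omega_j(d)=j!/(d/2)_j$, and the proof of Theorem 4 treats each order separately. Over all designs, harm first becomes possible at order $h^{-12}$ for $d=3$, at order $h^{-8}$ for $d=4$, and at order $h^{-4}$ for $d\ge5$.

## 6. Discussion

At order $h^{-2}$, all kernels satisfying (B0) are equivalent up to scale. They differ once improvement is required under every misspecification. Two procedures meet that requirement in all dimensions: the original local estimator with a rational quadratic kernel of exponent at most two, and the recentred estimator with the Gaussian kernel.

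The results concern the sign of the gain for each fixed $F$. They give no bandwidth threshold that is uniform in $F$, and the harm done by the Gaussian kernel when $d=3$ is of very high order. We have not classified the entire kernels that fail to be positive definite when $d=1$. Nonradial and nonsmooth kernels are not treated.

## 7. Proofs

### 7.1. Preliminary results

In the Fischer inner product, multiplication by $z_l$ is adjoint to $\partial_l$. For a homogeneous polynomial $S$, Euler's identity therefore gives

$$\lambda_{\min}(B)\deg(S)\langle S,S\rangle\le|S|_B^2\le\lambda_{\max}(B)\deg(S)\langle S,S\rangle. \tag{7.1}$$

Let $H$ be harmonic and homogeneous of degree $l$. Then $\Delta(\|z\|^{2p}H)=4p(p-1+l+d/2)\|z\|^{2p-2}H$. Put $N_{p,l}=4^pp!\,(l+d/2)_p$ and $S=\|z\|^{2p}H$. For $0\le i\le p$ it follows that

$$\Delta^iS=\frac{N_{p,l}}{N_{p-i,l}}\|z\|^{2p-2i}H,\qquad
\langle\Delta^iS,\Delta^iS\rangle=\frac{N_{p,l}^2}{N_{p-i,l}}\langle H,H\rangle. \tag{7.2}$$

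Let $\mathcal H$ be an $L^2$-Sobolev space on the interior of $\Theta$, of order high enough to embed in $C^5(\Theta)$. By (B2), $\|\rho(y,x,\cdot)\|_{\mathcal H}=O(1+|y|)$.

**Lemma 1.** *Assume (B1)–(B3). Every $f$ in a sufficiently small ball about $L$ in $\mathcal H$ has a unique minimiser $\vartheta(f)$ on $\Theta$. It is the only stationary point of $f$ in a fixed neighbourhood of $\theta_*$, and the Hessian there is positive definite. On this ball, $\vartheta$ has bounded continuous derivatives up to order three.*

**Lemma 2.** *Let $F_0$ be correctly specified and satisfy (B1)–(B4), with matrix $B_0$. Let $R_0\ne0$ be a homogeneous polynomial of degree $k+1\ge2$. For small $\tau>0$ there is $F_\tau$ satisfying (B1)–(B3), with the same design density, of order $k$ and with $R=\tau R_0$. As $\tau\to0$, $F_\tau\to F_0$ in total variation and its matrix $B$ tends to $B_0$.*

**Lemma 3.** *Assume (B0) and one of (E1), (E2), and fix a positive definite $B$. If $C^\circ(R,B)\ge0$ for every homogeneous polynomial $R$ of degree at least two, then $K$ is Gaussian.*

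### 7.2. Proof of Theorem 1

**Population expansion.** Put $\epsilon=1/h$, $\nu(dx)=\tilde x\,r(x)q(x)\,dx$ and $P=(0,\nabla R^T)^T$. The moments of $\nu$ of degree below $k$ vanish. For smooth $g$, Taylor's formula gives

$$\int g(\epsilon x)\,\nu(dx)=\epsilon^k(P(\partial)g)(0)+O(\epsilon^{k+1}). \tag{7.3}$$

For $(\epsilon,v)$ near the origin, let $\theta(\epsilon,v)$ minimise $\int K(\epsilon x-v)\rho\,dF$. This map is smooth, by Lemma 1 and the implicit function theorem. It satisfies $\theta(0,v)=\theta_*$ and $\theta_*(t)=\theta(\epsilon,\epsilon t)$.

The gradient of the criterion at $\theta_*$ is

$$\int K(\epsilon x-v)\,\nu(dx)=\epsilon^kS(\epsilon,v),$$

where $S$ is smooth and $S(0,v)=(P(\partial)K)(-v)$. The Hessian, averaged along the segment from $\theta_*$ to $\theta(\epsilon,v)$, is smooth and equals $K(v)\Psi$ at $\epsilon=0$. The estimating equation thus yields

$$\theta(\epsilon,v)-\theta_*=-\epsilon^kV(\epsilon,v),\qquad V(0,v)=\Psi^{-1}\frac{(P(\partial)K)(-v)}{K(v)},$$

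with $V$ smooth. Expanding the loss about $\theta_*$, we obtain

$$\mathfrak D(h)=\epsilon^k\int V(\epsilon,\epsilon t)^T\nu(dt)-\tfrac12\epsilon^{2k}V(0,0)^T\Psi V(0,0)+O(\epsilon^{2k+1}). \tag{7.4}$$

By (7.3), up to $O(\epsilon^{2k+1})$ the first term equals $\epsilon^{2k}$ times

$$\sum_{l,m=1}^dB_{lm}\,P_l(\partial_s)P_m(\partial_t)\frac{K(s-t)}{K(t)}\Big|_{s=t=0},\qquad P_l=\partial_lR. \tag{7.5}$$

Only the part of bidegree $(k,k)$ in the Taylor series contributes. That part is unchanged by the substitution $(s,t)\mapsto(\sqrt{-1}\,s,-\sqrt{-1}\,t)$, which turns the ratio into $M(\|s+t\|^2)/M(\|t\|^2)$. Expanding the numerator about $\|t\|^2$ shows that it equals

$$\sum_{i\le k/2}\frac{c_{k,i}}{i!\,(k-2i)!}\|s\|^{2i}\|t\|^{2i}(2s^Tt)^{k-2i}.$$

The operator $P_l(\partial_s)P_m(\partial_t)$ maps $\|s\|^{2i}\|t\|^{2i}(s^Tt)^{k-2i}$ to $(k-2i)!\,\langle\Delta^iP_l,\Delta^iP_m\rangle$. Hence (7.5) equals $C^\circ(R,B)$.

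Next, $(P_l(\partial)K)(0)$ is zero for odd $k$ and equals $(-1)^j(a_j/j!)\Delta^jP_l$ for $k=2j$. So the second term of (7.4) gives the correction in (3.2).

For the recentred parameter, the displacement from $\theta_*$ is

$$-\epsilon^k\{V(\epsilon,\epsilon t)-V(\epsilon,\epsilon t_0)\}=O(\epsilon^{k+1}).$$

The first term of (7.4) is unchanged because $\nu(\mathbb R^d)=0$, and the second becomes $O(\epsilon^{2k+2})$.

Finally, $\theta(-\epsilon,-v)=\theta(\epsilon,v)$. Thus $\mathfrak D$ and $\mathfrak D^\circ$ are smooth even functions of $\epsilon$, and the remainders improve to $O(\epsilon^{2k+2})$.

**Sampling error.** The functions $g_t(x)=h^2\{K((x-t)/h)-1\}$ are uniformly bounded for $x,t\in\mathbb D$ and large $h$. Define elements of $\mathcal H$ by

$$D_t=\int g_t\rho\,dF,\qquad Z=\int\rho\,d(F_n-F),\qquad Z_t=\int g_t\rho\,d(F_n-F).$$

The global and local empirical criteria are $L+Z$ and $L+Z+h^{-2}(D_t+Z_t)$. Both $Z$ and $Z_t$ are averages of independent centred Hilbert space variables with bounded fourth moments. Therefore $W=\|Z\|+\|Z_t\|$ satisfies $EW^2=O(n^{-1})$ and $EW^4=O(n^{-2})$, uniformly in $t$ and $h$.

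Fix $(y,t)$, put $\Phi(f)=\rho(y,t,\vartheta(f))$, and let

$$\Gamma(f,f')=\Phi(L+f)-\Phi\big(L+f+h^{-2}(D_t+f')\big).$$

By Lemma 1, the first two derivatives of $\Gamma$ are $O(h^{-2}(1+|y|))$ on a fixed ball $\|f\|+\|f'\|\le c$. Consequently

$$\begin{aligned}\rho(y,t,\hat\theta)-\rho(y,t,\hat\theta(t))={}&\Gamma(0,0)+\Gamma'(0,0)(Z,Z_t)\\&+(1+|y|)\,O\big(h^{-2}W^2+\mathbf 1\{W>c\}\big).\end{aligned}$$

On $\{W\le c\}$ this is Taylor's formula. On $\{W>c\}$ it follows from (B2) and $W\le W^2/c$.

The linear term has mean zero, and $P(W>c)=O(n^{-2})$. Taking expectations and integrating $(y,t)$ against $F$ proves the bound for $\mathfrak R-\mathfrak D(h)$. For the recentred estimator, apply the same argument on $\mathcal H^3$ to

$$\Phi(f_0,f_1,f_2)=\rho\big(y,t,\vartheta(f_0)+\vartheta(f_1)-\vartheta(f_2)\big),$$

replacing $L$, $Z$, $D_t$ and $Z_t$ by $(L,L,L)$, $(Z,Z,Z)$, $(0,D_t,D_{t_0})$ and $(0,Z_t,Z_{t_0})$. □

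### 7.3. Proof of Theorems 2 and 3

Let $K$ be Gaussian. Then $c_{k,0}=\kappa_2^k$ and $c_{k,i}=0$ for $i>0$. So $C^\circ=(2\kappa_2)^k|R|_B^2$, which is the first claim of Theorem 3. It also settles Theorem 2(i) for odd $k$.

For $k=2j$ and $P$ homogeneous of degree $2j$, the Cauchy–Schwarz inequality and (7.2) give

$$(\Delta^jP)^2=\langle P,\|z\|^{2j}\rangle^2\le N_{j,0}\langle P,P\rangle.$$

Apply this to the derivatives of $R$ along the eigenvectors of $B$. We obtain

$$C\ge(2\kappa_2)^{2j}|R|_B^2\Big\{1-\frac{(d/2)_j}{2\,j!}\Big\}.$$

For $d\le2$ we have $(d/2)_j\le j!$, which proves (i).

Now let $d\ge3$, with $K$ still Gaussian. Let $e$ be a unit eigenvector of $B_0$ for its largest eigenvalue $\lambda$, and take $R_0=(e^Tz)\|z\|^{2j}$. By (7.1) and (7.2), $|R_0|_{B_0}^2\le\lambda(2j+1)N_{j,1}$ and $|\Delta^jR_0|_{B_0}^2=\lambda N_{j,1}^2$. Hence

$$C(R_0,B_0)\le(2\kappa_2)^{2j}\lambda N_{j,1}\Big\{2j+1-\frac{(1+d/2)_j}{2\,j!}\Big\}.$$

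Since $(1+d/2)_j/j!\sim j^{d/2}/\Gamma(1+d/2)$, this is negative for large $j$.

If $K$ is not Gaussian, Lemma 3 supplies $R_0$ with $C(R_0,B_0)\le C^\circ(R_0,B_0)<0$.

Both coefficients are quadratic in $R$ and continuous in $B$. Lemma 2 therefore turns these inequalities into Theorem 2(ii) and the second claim of Theorem 3. The assertion about safety follows from Theorem 1, since least squares provides an $F_0$ satisfying (B1)–(B4) in every dimension. □

### 7.4. Proof of Theorem 4

Each ratio $M^{(m)}/M$ is a polynomial with nonnegative coefficients in the derivatives of $\log M$. Hence $c_{k,i}\ge0$ and $c_{k,0}=a_k\ge a_1^k>0$. Thus $C>0$ for odd $k$, and $\omega_j(d)$ is nonincreasing in $d$.

We first show that $\omega_j(2)\ge1$. Consider the formal series

$$M\big((s+t)(s'+t')\big)\big/M(tt')$$

in four scalar variables. Expanding the numerator about $tt'$ shows that its coefficient of $(ss'tt')^j$ is $(a_j/j!)^2\omega_j(2)$. Its logarithm dominates $\log M(st')+\log M(s't)$ coefficientwise. So the series dominates $M(st')M(s't)$, whose corresponding coefficient is $(a_j/j!)^2$. This proves the inequality, and with it the claim about $d_*$.

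For $P$ homogeneous of degree $2j$, put

$$Q(P)=\sum_{i=0}^j\frac{4^{j-i}}{i!}c_{2j,i}\langle\Delta^iP,\Delta^iP\rangle-\tfrac12(a_j/j!)^2(\Delta^jP)^2 .$$

If $B$ has eigenvalues $\lambda_l$ and orthonormal eigenvectors $e_l$, then $C=\sum_l\lambda_lQ(e_l^T\nabla R)$.

Write $P=P_0+\beta\|z\|^{2j}$ with $\Delta^jP_0=0$. By adjointness, $\Delta^iP_0$ is orthogonal to $\|z\|^{2j-2i}$, so there are no cross terms. Then (7.2) gives

$$Q(P)=Q(P_0)+\beta^2(a_jN_{j,0}/j!)^2\{\omega_j(d)-\tfrac12\},\qquad Q(P_0)\ge4^ja_{2j}\langle P_0,P_0\rangle.$$

Suppose $\omega_j(d)\ge1/2$. Then $C\ge0$. Equality would require $\omega_j(d)=1/2$, hence $d\ge3$, and also $\nabla R=v\|z\|^{2j}$ for some vector $v$. Symmetry of the Hessian would then give $v_lz_m\equiv v_mz_l$ for all $l,m$. This forces $v=0$, contradicting $R\ne0$. So $C>0$.

Suppose instead that $\omega_j(d)<1/2$. Choose a homogeneous $R_0$ with $\partial_1R_0=\|z\|^{2j}$, and put $B_0=\operatorname{diag}(A,1,\dots,1)$. Then $C(R_0,B_0)<0$ for large $A$. This $B_0$ arises in least squares with independent centred uniform covariates of variances $1/A,1,\dots,1$ and an independent standard normal response. By Lemma 2 and Theorem 1, $K$ is not safe. □

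### 7.5. Proof of Theorem 5

Here $M(b)=(1-b)^{-\alpha}$, so Theorem 4 applies. From $M^{(m)}/M=(\alpha)_m(1-b)^{-m}$ we get $\omega_j=\sum_{p=0}^j\omega_{j,p}$, where

$$\omega_{j,p}=\binom jp^2\frac{p!\,(2j-1)!}{(j+p-1)!}\,\frac{(\alpha+j)_p}{(\alpha)_j\,(d/2)_p}.$$

In particular $\omega_1=(d+2\alpha+2)/(d\alpha)$. This is at least $1/2$ exactly when $(\alpha-2)(d-4)\le12$, which proves necessity.

Each $\omega_{j,p}$ decreases in $\alpha$. For sufficiency we may therefore take $\alpha=(2d+4)/(d-4)$, for which $\omega_1=1/2$. For $0\le p\le j$,

$$\frac{\omega_{j+1,p}}{\omega_{j,p}}=\frac{4j+2}{\alpha+j}\cdot\frac{\alpha+j+p}{\alpha+j}\cdot\frac{j(j+1)^2}{(j+p)(j+1-p)^2}\ge\frac{4j+2}{\alpha+j},$$

because $(j+p)(j+1-p)^2$ is nonincreasing in $p$. Thus $\omega_{j+1}\ge\omega_j$ whenever $\alpha\le3j+2$. This settles $d\ge8$, where $\alpha\le5$, and leaves the following checks.

| $d$ | $\alpha$ | $j$ to check | Lower bounds |
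|---|---|---|---|
| 7 | 6 | 2 | $\omega_{2,1}=32/49$ |
| 6 | 8 | 2 | $\omega_{2,1}=5/9$ |
| 5 | 14 | 2, 3, 4 | $\omega_{2,1}+\omega_{2,2}>0.66,\quad\omega_{3,2}>0.93,\quad\omega_{4,3}>2$ |

All these values exceed $1/2$. The last assertion of the theorem follows from the monotonicity in $d$ in Theorem 4. □

### 7.6. Proof of Lemmas

**Proof of Lemma 1.** By (B3) and compactness, all minimisers of an $f$ close to $L$ lie in a small ball about $\theta_*$ on which $\nabla^2f$ is positive definite. The map $(f,\theta)\mapsto\nabla f(\theta)$ is three times continuously differentiable. Apply the implicit function theorem, and shrink the ball about $L$ to bound the derivatives. □

**Proof of Lemma 2.** Monomials are linearly independent in $L^2(q)$. So there is a polynomial $g$ for which $\int x^\beta gq\,dx$ is zero when $|\beta|\le k$ and equals $\partial^\beta R_0$ when $|\beta|=k+1$.

Let $y(x)=y_+$ if $g(x)\ge0$, and $y(x)=y_-$ otherwise. Construct $F_\tau$ from $F_0$ by replacing $Y$ with $y(x)$, independently given $X=x$, with probability

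$$\tau g(x)\big/\dot\varphi(y(x),\theta_*^T\tilde x).$$

By (B4) and compactness, this quantity is nonnegative and uniformly $O(\tau)$. Under $F_\tau$ we have $E[\dot\varphi(Y,\theta_*^T\tilde x)|X=x]=\tau g(x)$, so $\theta_*$ remains stationary. The criterion changes by $O(\tau)$ in $\mathcal H$. By Lemma 1, (B3) holds with the same $\theta_*$. Hence $r=\tau g$, $R=\tau R_0$ and $B\to B_0$. □

**Proof of Lemma 3.** We use three classical theorems.

- *Pringsheim* [14]: a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence.
- *Hadamard* [14]: a zero-free entire function of finite order is the exponential of a polynomial whose degree is at most that order.
- *Marcinkiewicz* [8]: if the exponential of a polynomial is a characteristic function, the polynomial has degree at most two.

In both cases the task is to show that $M$ has no complex zeros.

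*Case (E1).* Fix $p\ge0$. For $k\ge\max(2p,1)$, take $R=\|z\|^{2p}H$ with $H\neq0$ harmonic and homogeneous of degree $l=k+1-2p$. Such an $H$ exists because $d\ge2$. The terms of (3.1) with $i>p$ vanish. For $i<p$, (7.1) and (7.2) give

$$\frac{|\Delta^iR|_B^2}{|\Delta^pR|_B^2}\le\frac{\lambda_{\max}(B)}{\lambda_{\min}(B)}\,\frac{l+2p}{l\,N_{p-i,l}}=O(1/k).$$

The hypothesis therefore implies, for a constant $A_p$,

$$c_{k,p}+\sum_{i<p}e_{k,i}\,c_{k,i}\ge0,\qquad0\le e_{k,i}\le A_p/k. \tag{7.6}$$

For $p=0$ this says $a_k\ge0$. For $p=1$, since $c_{k,1}=a_k-a_1a_{k-1}$, it gives $(1+A_1)a_k\ge a_1a_{k-1}$. Thus $\sigma=\limsup a_k^{1/k}$ is positive, and it is finite by (E1). Replacing $M(b)$ by $M(b/\sigma)$ multiplies every $c_{k,i}$ by $\sigma^{-k}$, so we may assume $\sigma=1$.

Write $1/M(b)=\sum_m\beta_mb^m$. Then $c_{k,i}=\sum_{m\le i}\beta_ma_{k-m}/(i-m)!$. For $k\ge k_0\ge2p+1$, (7.6) yields

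$$\sum_{m=0}^p\frac{\beta_m}{(p-m)!}\,a_{k-m}\ge-\frac{A_p'}{k_0}\sum_{m=0}^pa_{k-m}, \tag{7.7}$$

where $A_p'$ does not depend on $k$ or $k_0$.

The ratios $a_{k-m}/a_k$ need not converge, so we average over $k$. Fix $\gamma>0$ and let $N\to\infty$ through indices with $a_N\ge e^{-\gamma N/2}$. Put $w_k=e^{-\gamma|k-N|}$ and $S_N=\sum_{k\ge0}w_ka_k$. Then $e^{-\gamma N/2}\le S_N<\infty$, so any fixed finite set of terms contributes $o(S_N)$. For $0\le m\le p$ it follows that

$$e^{-\gamma m}-o(1)\le\frac1{S_N}\sum_{k\ge k_0}w_ka_{k-m}\le e^{\gamma m}.$$

Multiply (7.7) by $w_k/S_N$ and sum over $k\ge k_0$. Let $N\to\infty$, then $\gamma\to0$, then $k_0\to\infty$. We obtain

$$[b^p]\,\frac{e^b}{M(b)}=\sum_{m=0}^p\frac{\beta_m}{(p-m)!}\ge0\qquad\text{for every }p.$$

Since all $a_k\ge0$, we have $M\ge1$ on $[0,\infty)$, so $e^b/M(b)$ has no singularity there. By Pringsheim's theorem it is entire. Hence $M$ has no zeros, and Hadamard's theorem shows that $K$ is Gaussian.

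*Case (E2).* Put $f(z)=M(z^2)$. By Bochner's theorem and the theory of entire characteristic functions [7, Chapter 7], $f(z)=Ee^{z\Omega}$ for all complex $z$, where $\Omega$ is a symmetric random variable. It is nondegenerate because $a_1>0$. Thus $f$ is even, has no real zeros, increases on $[0,\infty)$ and satisfies $|f(z)|\le f(\operatorname{Re}z)$.

Choose $\gamma>0$ with $P(\Omega>2\gamma)>0$. As $x\to\infty$, the event $\{\Omega\le\gamma\}$ contributes a vanishing fraction of $f^{(m)}(x)=E[\Omega^me^{x\Omega}]$. Hence these derivatives are eventually positive, and

$$f^{(m)}(x)=O(f^{(m+1)}(x)),\qquad f(\lambda x)=o(f(x))\quad(0<\lambda<1). \tag{7.8}$$

The second relation follows from the first with $m=0$.

Let $T_k$ be the coefficient of $s^kt^k$ in $f(s+t)/f(t)$, so that $T_0=1$. By (7.5), $C^\circ(z_1^{k+1},B)=B_{11}\{(k+1)!\}^2T_k$. Hence all $T_k\ge0$. Integration over a small circle about zero defines the entire function

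$$T(w)=\frac1{2\pi\sqrt{-1}}\oint\frac{f(z+w/z)}{f(z)}\frac{dz}z=\sum_{k\ge0}T_kw^k,$$

which therefore satisfies $|T(w)|\le T(|w|)$.

Suppose that $f$ has a zero, and let $z_0$ be one of least modulus. Replace the contour by a circle of radius slightly larger than $|z_0|$, minus small circles about the zeros of modulus $|z_0|$. Put $w_x=z_0(x-z_0)$ and let $x\to\infty$. On these contours,

$$\operatorname{Re}(z+|w_x|/z)=x\operatorname{Re}(|z_0|/z)+O(1),\qquad \operatorname{Re}(z+w_x/z)=x\operatorname{Re}(z_0/z)+O(1).$$

No zero is real, so $|\operatorname{Re}(|z_0|/z)|<1$ on all the contours if the small circles are small enough. Likewise $|\operatorname{Re}(z_0/z)|<1$ on all of them except the circles about $\pm z_0$. Those two circles contribute equally because $f$ is even. By compactness and (7.8),

$$T(|w_x|)=o(f(x)),\qquad T(w_x)=-2\operatorname*{Res}_{z=z_0}\frac{f(z+w_x/z)}{zf(z)}+o(f(x)).$$

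Let $z_0$ have multiplicity $p+1$. Since $z_0+w_x/z_0=x$, the chain rule expresses the residue as $\sum_{m\le p}\pi_m(x)f^{(m)}(x)$. Here $\pi_m$ is a polynomial of degree at most $m$. The polynomial $\pi_p$ is a nonzero multiple of $(1-w_x/z_0^2)^p$, so it has degree exactly $p$.

By (7.8), the modulus of the residue is eventually at least a positive multiple of $f(x)$. This contradicts $|T(w_x)|\le T(|w_x|)$. So $f$ has no zeros, and the theorems of Hadamard and Marcinkiewicz show that $K$ is Gaussian. □
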